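# Exact Almost Sure Rates for the Null Approximation of the Generalized Similarity U Test

Claude

*Autonomous unpublished manuscript*

**Summary.** Sequencing cohorts grow over time, and the same association test is often recomputed as subjects accrue. Wei and Lu (2015) showed that their generalized similarity U (GSU) statistic converges in distribution to a weighted sum of chi-square variables. In this paper, we approximate the whole sequence of GSU statistics by a process that has this law at every sample size. Under the original second moment condition alone, the error tends to zero almost surely after an explicit truncation of the approximating process, and the truncation cannot be dropped in general. We then give a necessary and sufficient condition for an almost sure error $o(n^{-\gamma})$, for each $0<\gamma<1/4$. The condition is a series test that also resolves logarithmic factors. Finally, we provide a finite-sample bound that does not depend on the dimension of the data. No smoothness or eigenvalue condition is needed, and the three theorems hold for every square integrable degenerate U statistic of order two.

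## 1. Introduction

Similarity-based tests are widely used to relate a set of genetic variants to several phenotypes. The GSU statistic $U_n$ of Wei and Lu (2015) averages, over pairs of subjects, the product of a centered genetic similarity and a centered phenotype similarity. Their Theorem 1 states that, under independence and finite second moments, $nU_n$ converges in distribution to a weighted sum of centered chi-square variables. This describes a single analysis. When a cohort is analyzed repeatedly, the type I error depends on the joint behavior of $U_n$ over an unbounded range of sample sizes.

Work on this limit falls into two groups. The first considers one sample size at a time. The limit law goes back to Gregory (1977) and also underlies kernel independence tests (Gretton et al., 2008; Wei and Lu, 2018). Huang et al. (2023) and C. Liu et al. (2026) obtained Berry–Esseen bounds, and Edelmann (2026) justified the use of estimated eigenvalues.

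The second group considers the sequence of statistics. Neuhaus (1977) proved a functional limit theorem, and Boniece et al. (2025) and J. Liu et al. (2026) calibrated monitoring procedures with the limiting process. Almost sure approximation was developed by Dehling et al. (1984, 1986). The closest recent statement is Theorem 4 of Cai et al. (2026). For a kernel $k$ such that $k\log|k|$ is square integrable both on and off the diagonal, it approximates $nU_n$ with error $O(\log\log n)$. Li et al. (2026) obtained a strong Gaussian approximation for a modified statistic.

An error of order $\log\log n$ is as large as the almost sure fluctuation of $nU_n$ itself (Giné et al., 2001). Much more is known for sums of i.i.d. variables. For $p>2$, an error $o(n^{1/p})$ is attainable exactly when the $p$-th moment is finite (Komlós et al., 1976; Major, 1976). With two moments, an error $o(\sqrt n)$ is attainable if the variances are truncated (Major, 1979). Multivariate versions (Einmahl, 1989) can be applied to kernels of finite rank, at the cost of a factor $\sqrt{\log\log n}$. To our knowledge, neither exact result has been available for general degenerate U statistics.

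We prove counterparts of both results. They have three features: 1) the first theorem strengthens Theorem 1 of Wei and Lu to an almost sure statement with no additional assumption; 2) the second characterizes the attainable rates with exponent below $1/4$, with no logarithmic loss and a matching converse; 3) both rest on a finite-sample inequality whose constant does not depend on the similarities or on the distribution of the data.

## 2. Almost Sure Approximation of Generalized Similarity U

### 2.1 Weighted U statistic and its limiting process

Let $X_i=(G_i,Y_i)$, $i\ge1$, be i.i.d. genotype–phenotype pairs with law $\mu$ on a standard Borel space $\mathcal X$. Let $f$ and $h$ be symmetric similarities. Throughout, we make the assumptions of Wei and Lu:
$$G\perp Y,\qquad Ef^2(G_1,G_2)<\infty,\qquad Eh^2(Y_1,Y_2)<\infty. \tag{1}$$

For a function $b$ of two subjects, define
$$\Pi b(x,x')=b(x,x')-Eb(x,X_2)-Eb(X_1,x')+Eb(X_1,X_2).$$
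We call $b$ a *centered kernel* if it is symmetric, square integrable and equal to $\Pi b$. Put $\tilde f=\Pi f$, $\tilde h=\Pi h$, and
$$k(x,x')=\tilde f(g,g')\tilde h(y,y'),\qquad \kappa(x)=\{Ek^2(x,X_2)\}^{1/2}.$$
By (1), $k$ is a centered kernel. Inside expectations, $k$ and $\kappa$ stand for $k(X_1,X_2)$ and $\kappa(X_1)$. The GSU statistic is
$$U_n=\frac{Q_n(k)}{n(n-1)},\qquad\text{where}\quad Q_n(b)=\sum_{1\le i\ne j\le n}b(X_i,X_j).$$

Let $(\eta_t,\varphi_t)$ and $(\lambda_s,\phi_s)$ be the nonzero eigenvalues and orthonormal eigenfunctions of $\tilde f$ and $\tilde h$. Extend the products $\varphi_t\phi_s$ to an orthonormal basis $\{e_\alpha\}$ of the mean-zero functions in $L^2(\mu)$. Let $\{B_\alpha\}$ be independent standard Brownian motions. For a centered kernel $b=\sum b_{\alpha\beta}\,e_\alpha\otimes e_\beta$, define
$$\Gamma_n(b)=\sum_{\alpha,\beta}b_{\alpha\beta}\{B_\alpha(n)B_\beta(n)-n1_{\{\alpha=\beta\}}\}.$$
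The series converges in $L^2$, is a martingale in $n$, and satisfies $E\Gamma_n(b)^2=2n^2Eb^2$. The limiting process is
$$W_n=\frac{\Gamma_n(k)}{n}=\sum_t\eta_t\sum_s\lambda_s\Big\{\frac{B_{st}(n)^2}{n}-1\Big\}.$$
For every $n$, the law of $W_n$ is exactly the limit $\sum_t\eta_t\sum_s\lambda_s(\chi^2_{st}-1)$ of Wei and Lu. A *coupling* is a construction of $(X_i)$ and $(B_\alpha)$ on one probability space.

### 2.2 Hypothesis testing under second moments

Let $\mathcal D=\{1,2,4,\dots\}$, and let $\bar n$ be the smallest element of $\mathcal D$ that is at least $n$. We measure the influence of a pair of subjects by
$$\rho_n(x,x')=\max\{\sqrt n\,\kappa(x),\ \sqrt n\,\kappa(x'),\ |k(x,x')|\}.$$
Removing the pairs of very large influence gives the truncated process
$$W_n^\circ=n^{-1}\Gamma_n\big(\Pi(k1_{\{\rho_{\bar n}\le\bar n\}})\big).$$
The following theorem is proved in Appendix C.

**Theorem 1.** *Suppose (1) holds.*

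*(a) There is a coupling for which $nU_n-W_n^\circ\to0$ almost surely. Moreover, $E(W_n^\circ-W_n)^2\to0$.*

*(b) If $E(k^2;|k|>t)=o\{(\log\log t)^{-2}\}$ as $t\to\infty$, the same coupling gives $nU_n-W_n\to0$ almost surely.*

*(c) There is a model satisfying (1) in which, for every coupling, $\limsup_n|nU_n-W_n|=\infty$ almost surely.*

Part (a) gives $nU_n-W_n\to0$ in probability, and so contains Theorem 1 of Wei and Lu. Part (c) shows that the truncation is needed.

### 2.3 The exact rate

Consider positive numbers $\varepsilon_n$ such that, for some $0<\gamma_1\le\gamma_2<1/2$ and all large $n$,
$$n^{\gamma_1}\varepsilon_n\ \text{is nonincreasing},\qquad n^{\gamma_2}\varepsilon_n\ \text{is nondecreasing}. \tag{2}$$
An example is $\varepsilon_n=n^{-\gamma}(\log n)^{c}$, with $0<\gamma<1/2$ and any real $c$. The relevant series is
$$\sum_{n\ge1}\big\{P(\kappa>\sqrt n\,\varepsilon_n)+nP(|k|>n\varepsilon_n)\big\}. \tag{3}$$
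Its first term counts influential subjects, and its second counts influential pairs. Theorem 2 is proved in Appendix D.

**Theorem 2.** *Suppose (1) and (2) hold.*

*(a) If (3) converges and $\gamma_2<1/4$, there is a coupling for which $nU_n-W_n=o(\varepsilon_n)$ almost surely.*

*(b) If (3) diverges, then for every coupling, $\limsup_n|nU_n-W_n|/\varepsilon_n=\infty$ almost surely.*

For power rates, the condition separates into a genetic part and a phenotypic part. Define $\kappa_f(g)^2=E\tilde f^2(g,G)$ and $\kappa_h(y)^2=E\tilde h^2(y,Y)$, so that $\kappa=\kappa_f\kappa_h$.

**Corollary 1.** *Suppose (1) holds and $Ek^2>0$. Let $0<\gamma<1/4$, $p=2/(1-2\gamma)$ and $q=2/(1-\gamma)$. A coupling with $nU_n-W_n=o(n^{-\gamma})$ almost surely exists if and only if*
$$E\kappa_f^p,\qquad E\kappa_h^p,\qquad E|\tilde f|^q,\qquad E|\tilde h|^q$$
*are all finite.*

Indeed, for $\varepsilon_n=n^{-\gamma}$, the series (3) converges exactly when $E\kappa^p+E|k|^q<\infty$. Both moments factor by independence.

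### 2.4 Similarity measurement

The identity-by-state (IBS), weighted IBS and Euclidean-distance-based similarities, with fixed weights and transformations, are bounded. For them, the error is $o(n^{-\gamma})$ for each $\gamma<1/4$. More generally, $p$-th moments of both similarities, with $2<p<4$, give the error $o(n^{1/p-1/2})$.

Neither type of condition in Corollary 1 implies the other. For the cross product $h(y,y')=yy'$, the condition on $\kappa_h$ is $E|Y|^p<\infty$, while the condition on $\tilde h$ is only $E|Y|^q<\infty$. In the other direction, suppose genotype $g$ has frequency $\pi_g$, and weight rare matches by
$$f(g,g')=\pi_g^{-1/2}1_{\{g=g'\}}.$$
Then $\kappa_f$ and $f-\tilde f$ are bounded. The condition on $\tilde f$ becomes $\sum_g\pi_g^{(1-2\gamma)/(1-\gamma)}<\infty$, which can fail when there are infinitely many genotypes.

### 2.5 Repeated testing and sample size

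Theorems 1(a) and 2(a) come from an inequality in the spirit of Sakhanenko's (1985) bound for sums. Write $\psi(u)=\min(u^2,|u|^r)$. The proof is in Appendix B.

**Theorem 3.** *Suppose (1) holds. Let $2\le r<4$, and let $a_n\in(0,\infty]$, $n\in\mathcal D$, be arbitrary. There is a coupling such that, for every $N$,*
$$
\begin{aligned}
&P\Big\{\max_{m\le n}|Q_m(k)-\Gamma_m(k)|>a_n\ \text{for some } n\in\mathcal D,\ n\ge N\Big\}\\
&\qquad\le C_r\Big[\sum_{n\in\mathcal D,\,n\ge N}\Big\{nE\psi\Big(\frac{\sqrt n\,\kappa}{a_n}\Big)+n^2E\psi\Big(\frac{k}{a_n}\Big)\Big\}\Big]^{1/2},
\end{aligned}
$$
*where $C_r$ depends only on $r$.*

For example, let $0\le\gamma<1/2-1/r$ and $x>0$, and take $a_n=x(n/2)^{1-\gamma}$. Since $E\kappa^r\le E|k|^r$, for $N\ge2$ we obtain
$$P\Big\{\sup_{n\ge N}n^\gamma|(n-1)U_n-W_n|>x\Big\}\le C_{r,\gamma}\Big(\frac{E|\tilde f|^r\,E|\tilde h|^r}{x^rN^{r/2-1-r\gamma}}\Big)^{1/2}. \tag{4}$$
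Suppose a study rejects as soon as $(n-1)U_n>c_n$ for some $n\ge N$. Its type I error is then at most
$$P(W_n>c_n-xn^{-\gamma}\text{ for some }n\ge N)$$
plus the right side of (4). This holds for any critical values $c_n$ and any number of analyses.

### 2.6 Computation and implementation

In practice, the centering is estimated. Let $K$ and $S$ be the $n\times n$ matrices of genetic and phenotype similarities, and let $J$ have all entries $1/n$. The computed statistic is
$$\hat U_n=\frac1{n(n-1)}\sum_{i\ne j}\{(I-J)K(I-J)\}_{ij}\{(I-J)S(I-J)\}_{ij}.$$
Assume (1), $Ef^2(G_1,G_1)<\infty$ and $Eh^2(Y_1,Y_1)<\infty$. Then $n(\hat U_n-U_n)=o(n^{-\gamma})$ almost surely for every $\gamma<1/2$ (Appendix E). Under these conditions, Theorems 1 and 2 and Corollary 1 therefore also hold for $\hat U_n$.

## 3. Discussion

We have replaced convergence in distribution of GSU by an approximation of its whole trajectory. For exponents below $1/4$, the attainable rate is determined by the tails of $\kappa$ and $k$, and the decay of the eigenvalues plays no role. The proofs of Theorems 1–3 use only that $k$ is a centered kernel, so they apply to all square integrable degenerate U statistics of order two.

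The proof combines several known ideas. Coupling through smoothing goes back to Yurinskii (1977). Adding noise to dyadic partial sums is the binary tree mechanism of differential privacy (Dwork et al., 2010; Chan et al., 2011). The symmetry that removes third-order terms is used as in Fang and Koike (2021). The converse removes exceptional rows before counting pairs, as in Latała and Zinn (2000). Two further steps eliminate the logarithmic factors: each size of influence is tracked on its own time grid, and the noise is bounded.

The results have limitations. For $1/4\le\gamma<1/2$, we have proved that the conditions of Corollary 1 are necessary, but not that they are sufficient. The condition in Theorem 1(b) is not claimed to be necessary. The similarities are fixed in advance, so sample ranks and estimated allele frequencies are not covered, and the boundary probabilities in Section 2.5 use the population eigenvalues.

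## References

Boniece, B. C., Horváth, L., and Trapani, L. (2025). Sequential monitoring for distributional changepoints using degenerate U-statistics. arXiv:2510.22368.

Cai, L., Hu, Q., and Li, W. (2026). Asymptotic anytime-valid inference for U-statistics. arXiv:2605.14692.

Chan, T.-H. H., Shi, E., and Song, D. (2011). Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.* **14**.

Dehling, H., Denker, M., and Philipp, W. (1984). Invariance principles for von Mises and U-statistics. *Z. Wahrsch. Verw. Gebiete* **67**, 139–167.

Dehling, H., Denker, M., and Philipp, W. (1986). A bounded law of the iterated logarithm for Hilbert space valued martingales and its application to U-statistics. *Probab. Theory Related Fields* **72**, 111–131.

Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. N. (2010). Differential privacy under continual observation. *Proc. 42nd STOC*.

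Edelmann, D. (2026). Approximating the null distribution of generalized distance covariance. arXiv:2608.23793.

Einmahl, U. (1989). Extensions of results of Komlós, Major, and Tusnády to the multivariate case. *J. Multivariate Anal.* **28**, 20–68.

Fang, X. and Koike, Y. (2021). High-dimensional central limit theorems by Stein's method. *Ann. Appl. Probab.* **31**, 1660–1686.

Feller, W. (1943). The general form of the so-called law of the iterated logarithm. *Trans. Amer. Math. Soc.* **54**, 373–402.

Giné, E., Kwapień, S., Latała, R., and Zinn, J. (2001). The LIL for canonical U-statistics of order 2. *Ann. Probab.* **29**, 520–557.

Goldstein, S. (1979). Maximal coupling. *Z. Wahrsch. Verw. Gebiete* **46**, 193–204.

Gregory, G. G. (1977). Large sample theory for U-statistics and tests of fit. *Ann. Statist.* **5**, 110–123.

Gretton, A., Fukumizu, K., Teo, C. H., Song, L., Schölkopf, B., and Smola, A. (2008). A kernel statistical test of independence. *Adv. Neural Inf. Process. Syst.* **20**.

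Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Huang, K. H., Liu, X., Duncan, A. B., and Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. *Proc. 36th COLT*, 3827–3918.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Komlós, J., Major, P., and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* **34**, 33–58.

Latała, R. and Zinn, J. (2000). Necessary and sufficient conditions for the strong law of large numbers for U-statistics. *Ann. Probab.* **28**, 1908–1924.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, W., Cai, L., and Hu, Q. (2026). Martingalized U-statistics-based sequential inference: a blessing of degeneracy. arXiv:2611.00753.

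Liu, C., Liu, S.-H., Shao, Q.-M., Shi, H., and Xu, J.-Y. (2026). Berry–Esseen bounds for degenerate U-statistics. arXiv:2612.30656.

Liu, J., Feng, L., Peng, L., and Wang, Z. (2026). Boot-AVT: asymptotically anytime-valid testing with degenerate U-statistics via bootstrap. arXiv:2610.28931.

Major, P. (1976). The approximation of partial sums of independent RV's. *Z. Wahrsch. Verw. Gebiete* **35**, 213–220.

Major, P. (1979). An improvement of Strassen's invariance principle. *Ann. Probab.* **7**, 55–61.

Neuhaus, G. (1977). Functional limit theorems for U-statistics in the degenerate case. *J. Multivariate Anal.* **7**, 424–439.

Sakhanenko, A. I. (1985). Estimates in an invariance principle. *Trudy Inst. Mat. (Novosibirsk)* **5**, 27–44.

Thorisson, H. (2000). *Coupling, Stationarity, and Regeneration*. Springer.

Wei, C. and Lu, Q. (2015). A generalized similarity U test for multivariate analysis of sequencing data. arXiv:1505.01179.

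Wei, C. and Lu, Q. (2018). Generalized similarity U: a non-parametric test of association based on similarity. arXiv:1801.01220.

Yurinskii, V. V. (1977). On the error of the Gaussian approximation for convolutions. *Theory Probab. Appl.* **22**, 236–247.

## Appendix A: Smoothed Comparison

In Appendices A and B, constants $C$ depend at most on $r$. Total variation distance is $d_{TV}(V,V')=\sup_A|P(V\in A)-P(V'\in A)|$.

We use two moment bounds. For independent mean-zero vectors $w_j$ in a Hilbert space, direct expansion gives
$$\max\Big\{E\Big|\sum_jw_j\Big|^4,\ E\Big(\sum_j|w_j|^2\Big)^2\Big\}\le3\Big(\sum_jE|w_j|^2\Big)^2+\sum_jE|w_j|^4. \tag{A.1}$$
For a martingale $(\zeta_m)$ in the second Gaussian chaos, Doob's inequality and hypercontractivity (Janson, 1997, Chapter 5) give
$$\big\|\max_{m\le n}|\zeta_m|\big\|_q\le q\|\zeta_n\|_2,\qquad q\ge2. \tag{A.2}$$

Put $Z_{i\alpha}=B_\alpha(i)-B_\alpha(i-1)$. For a centered kernel $b$ and $i\ne j$, write $b(Z_i,Z_j)=\sum b_{\alpha\beta}Z_{i\alpha}Z_{j\beta}$. A *noise vector* has i.i.d. coordinates with density $p_0(u)\propto\exp\{-1/(1-u^2)\}$ on $(-1,1)$, and is independent of the vector to which it is added.

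**Lemma 1.** *Let $b_{ij}=b_{ji}$, $1\le i\ne j\le n$, be $\mathbb R^d$-valued functions whose coordinates are centered kernels. Define $T=\sum_{i<j}b_{ij}(X_i,X_j)$, $T^*=\sum_{i<j}b_{ij}(Z_i,Z_j)$, and*
$$\mathcal M=\sum_iE\Big\{\sum_{j\ne i}E\big(|b_{ij}(X_i,X_j)|^2\mid X_i\big)\Big\}^2+\sum_{i\ne j}E|b_{ij}(X_i,X_j)|^4.$$
*For a noise vector $\xi$, we have $d_{TV}(T+\xi,T^*+\xi)\le C\sqrt{\mathcal M}$, with $C$ absolute.*

*Proof.* We may assume $\mathcal M\le1$. Fix a Borel set $A$ and put $\Theta(z)=P(z+\xi\in A)$.

*Derivatives of $\Theta$.* Let $\mathbf i$ be a tuple of $q$ coordinates, $1\le q\le4$, in which coordinate $u$ occurs $c_u$ times. Then
$$\partial_{\mathbf i}\Theta(z)=(-1)^qE\{1_A(z+\xi)H_{\mathbf i}\},\qquad H_{\mathbf i}=\prod_u\frac{p_0^{(c_u)}(\xi_u)}{p_0(\xi_u)}.$$
Each factor with $c_u\ge1$ has mean zero and finite variance. Hence $H_{\mathbf i}$ and $H_{\mathbf j}$ are orthogonal unless the two tuples contain the same set of coordinates. Each set arises from at most $4^4$ tuples, so $E(\sum t_{\mathbf i}H_{\mathbf i})^2\le C\sum t_{\mathbf i}^2$ for any coefficients $t_{\mathbf i}$. In the Hilbert–Schmidt norm, it follows that
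$$|\nabla^q\Theta(z)|\le C,\qquad 1\le q\le4. \tag{A.3}$$

*Reduction to finite dimension.* Condition $b_{ij}$ on $\mathcal G\otimes\mathcal G$, where $\mathcal G$ is a finite $\sigma$-field on $\mathcal X$. The kernels remain centered, and $\mathcal M$ does not increase. As $\mathcal G$ increases to the Borel $\sigma$-field, the resulting vectors converge to $T$ and $T^*$ in $L^2$. Since $\Theta$ is Lipschitz, it suffices to treat a finite $\mathcal G$.

Let $x_i$ be the vector of values at $X_i$ of an orthonormal basis of the mean-zero $\mathcal G$-measurable functions. It has mean zero and identity covariance. Each $b_{ij}$ is now a symmetric bilinear map, and $T^*$ is obtained by replacing the $x_i$ by independent standard Gaussian vectors $z_i$. We take the two families independent.

*Interpolation.* For $0\le\theta\le\pi/2$, write $c=\cos\theta$ and $s=\sin\theta$, and define
$$\zeta_i=cx_i+sz_i,\qquad T_\theta=\sum_{i<j}b_{ij}(\zeta_i,\zeta_j),\qquad L_i=\sum_{j\ne i}b_{ij}(\cdot,\zeta_j).$$
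The linear map $L_i$ and the vector $T_\theta-L_i\zeta_i$ do not depend on $(x_i,z_i)$. Put
$$w_{ij}=b_{ij}(x_i,\zeta_j),\qquad v_i=L_ix_i=\sum_{j\ne i}w_{ij},\qquad \Sigma_i=L_iL_i^T.$$
Any fixed linear map $L$ satisfies $E|Lz_j|^4\le3(E|Lx_j|^2)^2\le3E|Lx_j|^4$. Thus $E|w_{ij}|^4\le CE|b_{ij}(X_i,X_j)|^4$. Also, $E(|w_{ij}|^2\mid x_i)$ does not depend on $\theta$. Applying (A.1) conditionally on $x_i$ gives
$$\sum_i\Big\{E|v_i|^4+E\Big(\sum_{j\ne i}|w_{ij}|^2\Big)^2\Big\}\le C\mathcal M. \tag{A.4}$$

We have
$$\frac{d}{d\theta}E\Theta(T_\theta)=\sum_iE\langle\nabla\Theta(T_\theta),\,cL_iz_i-sv_i\rangle.$$
Gaussian integration by parts gives $E\langle\nabla\Theta(T_\theta),L_iz_i\rangle=sE\langle\nabla^2\Theta(T_\theta),\Sigma_i\rangle$.

For the other term, let $x_i'$ be an independent copy of $x_i$. Put $\Delta=L_i(x_i-x_i')$, $T'=T_\theta-c\Delta$ and $\tau(u)=\langle\nabla^2\Theta(T'+uc\Delta),\Delta\Delta^T\rangle$. Exchanging $x_i$ and $x_i'$ shows that $E\tau(0)=E\tau(1)$ and
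$$E\langle\nabla\Theta(T_\theta),v_i\rangle=\tfrac12E\langle\nabla\Theta(T_\theta)-\nabla\Theta(T'),\Delta\rangle=\frac c2E\int_0^1\tau(u)\,du.$$
By (A.3), $|\tau''|\le C|\Delta|^4$. The trapezoid rule, followed by integration over $x_i'$, yields
$$E\langle\nabla\Theta(T_\theta),v_i\rangle=\frac c2E\langle\nabla^2\Theta(T_\theta),v_iv_i^T+\Sigma_i\rangle+O(E|v_i|^4).$$
With $D_i=v_iv_i^T-\Sigma_i$, we conclude that
$$\frac{d}{d\theta}E\Theta(T_\theta)=-\frac{sc}2E\Big\langle\nabla^2\Theta(T_\theta),\sum_iD_i\Big\rangle+O(\mathcal M). \tag{A.5}$$

*The covariance term.* Let $P_j$ subtract from a random variable its integral over $(x_j,z_j)$. The $P_j$ are commuting orthogonal projections in $L^2$, and $D_i=P_i(v_iv_i^T)$. Therefore $E\langle D_i,D_j\rangle=E\langle P_jD_i,P_iD_j\rangle$, and
$$E\Big|\sum_iD_i\Big|^2\le\sum_{i,j}E|P_jD_i|^2.$$
The term with $j=i$ is at most $E|v_i|^4$. For $j\ne i$, the projection $P_j$ annihilates $(v_i-w_{ij})(v_i-w_{ij})^T$, so
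$$E|P_jD_i|^2\le E\big(2|v_i||w_{ij}|+|w_{ij}|^2\big)^2\le8E|v_i|^2|w_{ij}|^2+2E|w_{ij}|^4.$$
By (A.4) and the Cauchy–Schwarz inequality, $E|\sum_iD_i|^2\le C\mathcal M$. Hence (A.5) is at most $C\sqrt{\mathcal M}$ in absolute value. Integrating over $\theta$ completes the proof. ∎

## Appendix B: Proof of Theorem 3

We prove a version that allows truncation.

**Proposition 1.** *Let $2\le r<4$. For $n\in\mathcal D$, let $0<a_n<\infty$ and let $A_n\subset\mathcal X^2$ be a symmetric measurable set. Put*
$$k^{[n]}=\Pi(k1_{A_n}),\qquad\Lambda_n=\frac{n^2}{a_n^2}E\Big\{k^21_{A_n}\min\Big(1,\frac{\rho_n}{a_n}\Big)^{r-2}\Big\},$$
*and $\Delta_n=\max_{m\le n}|Q_m(k^{[n]})-\Gamma_m(k^{[n]})|$. There is a coupling such that, for every $N$,*
$$P(\Delta_n>a_n\text{ for some }n\in\mathcal D,\ n\ge N)\le C\Big(\sum_{n\in\mathcal D,\,n\ge N}\Lambda_n\Big)^{1/2}.$$
*If $\sum_n\Lambda_n<\infty$, there is also a coupling with $\Delta_n=o(a_n)$ almost surely.*

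To obtain Theorem 3, take $A_n=\mathcal X^2$ when $a_n$ is finite, and otherwise take $A_n=\emptyset$ with any finite threshold. Bounding the maximum in $\rho_n$ term by term gives
$$\Lambda_n\le2nE\psi(\sqrt n\,\kappa/a_n)+n^2E\psi(k/a_n). \tag{B.1}$$

*Proof of Proposition 1.* The last assertion follows from the first. Choose $\epsilon_n\in(0,1]$ tending to zero with $\sum_n\epsilon_n^{-r}\Lambda_n<\infty$. Replacing $a_n$ by $\epsilon_na_n$ multiplies $\Lambda_n$ by at most $\epsilon_n^{-r}$, and we let $N\to\infty$.

In Steps 1–3, fix $n=2^\nu$ and write $\Lambda=\Lambda_n$ and $\delta=4-r>0$.

*Step 1: splitting by influence.* Let $b=k1_{A_n}/a_n$ and $\rho=\rho_n/a_n$. Define
$$b_*=b1_{\{\rho>1\}},\qquad b_l=b1_{\{2^{-l-1}<\rho\le2^{-l}\}},\qquad k_l=\Pi b_l\quad(l\ge0).$$
Then $\Pi b=\Pi b_*+\sum_lk_l$. For any kernel $w$, put
$$V(w)=n^2Ew^2,\qquad F_n(w)=n^3E\big[\{E(w^2\mid X_1)\}^2\big]+n^2Ew^4.$$
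The definition of $\Lambda$ gives $V(b_*)\le\Lambda$ and $V(b_l)\le2^{(l+1)(r-2)}\Lambda$.

The definition of $\rho$ gives $|b_l|\le2^{-l}$. Also, $b_l(x,\cdot)$ vanishes unless $\sqrt n\,\kappa(x)/a_n\le2^{-l}$, so $nE(b_l^2\mid X_1)\le4^{-l}$. Thus $F_n(b_l)\le2\cdot4^{-l}V(b_l)$. By Jensen's inequality, $\Pi$ is bounded in the norms $V^{1/2}$ and $F_n^{1/4}$. Hence
$$V(k_l)\le C2^{(2-\delta)l}\Lambda,\qquad F_n(k_l)\le C2^{-\delta l}\Lambda. \tag{B.2}$$

*Step 2: a separate time grid for each piece.* Let $d_l=\min(4l,\nu)$, and let $[m]_l$ be $m$ rounded down to a multiple of $n2^{-d_l}$. Write $Q_m^*(w)=\sum_{i\ne j\le m}w(Z_i,Z_j)$, and define
$$R_m=\sum_{l\ge0}Q_{[m]_l}(k_l),\qquad R_m^*=\sum_{l\ge0}Q^*_{[m]_l}(k_l).$$
Both series converge absolutely almost surely, because $\sum_l\|k_l\|_2<\infty$. We claim that
$$P\Big\{\max_{m\le n}|Q_m(\Pi b)-R_m|>\tfrac14\Big\}+P\Big\{\max_{m\le n}|\Gamma_m(\Pi b)-R_m^*|>\tfrac14\Big\}\le C\Lambda. \tag{B.3}$$

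We may assume $\Lambda\le1$. For a centered kernel $w$, the variables $u_j=\sum_{i<j}w(X_i,X_j)$ are martingale differences. Their conditional variances are $\sigma_j^2=\|\sum_{i<j}w(X_i,\cdot)\|^2_{L^2(\mu)}$. For $j\le n$, (A.1) gives
$$E\sigma_j^4\le\{3V(w)^2+F_n(w)\}/n^2,\qquad Eu_j^4\le3F_n(w)/n.$$
The Burkholder–Rosenthal inequality (Hall and Heyde, 1980, Chapter 2) bounds the fourth moment of the largest partial sum over an interval by $C\{E(\sum\sigma_j^2)^2+\sum Eu_j^4\}$. For an interval of length $\theta n$, this is at most $C\{\theta^2V(w)^2+\theta F_n(w)\}$.

If $4l<\nu$, we add these bounds over the $2^{4l}$ grid intervals and use (B.2):
$$E\max_{m\le n}|Q_m(k_l)-Q_{[m]_l}(k_l)|^4\le C\{2^{-4l}V(k_l)^2+F_n(k_l)\}\le C2^{-\delta l}\Lambda. \tag{B.4}$$
If $4l\ge\nu$, the left side is zero.

By (A.2), the bound (B.4) also holds for $Q^*$, whose increment over an interval of length $\theta n$ has variance at most $4\theta V(k_l)$. The difference $\Gamma_m(k_l)-Q_m^*(k_l)$ is a sum of $m$ independent second-chaos variables of variance $2Ek_l^2$. Its maximum therefore has fourth moment at most $C(nEk_l^2)^2\le CF_n(k_l)$.

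By Minkowski's inequality, the total contribution of $l\ge0$ to each maximum in (B.3) has $L^4$ norm at most $C\Lambda^{1/4}$. By Doob's inequality, the contribution of $\Pi b_*$ has second moment at most $C\Lambda$. Markov's inequality now gives (B.3).

*Step 3: dyadic coordinates.* Let $\omega_l=28(l+1)^3$. For each $l\ge0$ and each dyadic subinterval $I$ of $(0,n]$ of length at least $n2^{-d_l}$, define
$$T^{(n)}_{l,I}=2\omega_l\sum_{j\in I}\sum_{i<j}k_l(X_i,X_j).$$
Define $T^{*(n)}_{l,I}$ in the same way from the $Z_i$. The interval $(0,[m]_l]$ is a disjoint union of at most $4(l+1)$ of these intervals. Consequently,
$$\sup_{l,I}|T^{(n)}_{l,I}-T^{*(n)}_{l,I}|\le2\quad\Longrightarrow\quad\max_{m\le n}|R_m-R_m^*|\le\sum_l\frac{8(l+1)}{\omega_l}<\frac12. \tag{B.5}$$

A pair $i<j\le n$ contributes to $T^{(n)}$ a vector of squared length $\beta_n^2(X_i,X_j)$, where
$$\beta_n^2=4\sum_l\omega_l^2(d_l+1)k_l^2.$$
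Since $F_n(w)^{1/2}$ is a norm of $w^2$, (B.2) gives
$$F_n(\beta_n)^{1/2}\le4\sum_l\omega_l^2(d_l+1)F_n(k_l)^{1/2}\le C\Lambda_n^{1/2}. \tag{B.6}$$

*Step 4: all sample sizes together.* Apply Lemma 1 to any finite set of coordinates of $(T^{(n)})_{n\in\mathcal D,\,n\ge N}$. Its kernels satisfy $|b_{ij}|^2\le\sum_{n\ge N}\beta_n^21_{\{i,j\le n\}}$. Expand both squares in $\mathcal M$ and apply the Cauchy–Schwarz inequality. With all sums over $\mathcal D$, this gives
$$\mathcal M\le\sum_{n,n'\ge N}\Big\{\frac{n\wedge n'}{\sqrt{nn'}}+\frac{(n\wedge n')^2}{nn'}\Big\}F_n(\beta_n)^{1/2}F_{n'}(\beta_{n'})^{1/2}\le C\sum_{n\ge N}\Lambda_n.$$
The last step uses (B.6) and the geometric decay of the coefficients in $|\log_2n-\log_2n'|$.

Total variation distance on a countable product is the supremum of the distances between finite-dimensional marginals. Thus, after adding independent noise vectors, the sequences
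$$(T^{(n)}+\xi^{(n)})_{n\ge N}\qquad\text{and}\qquad(T^{*(n)}+\xi^{*(n)})_{n\ge N}$$
are at distance at most $C(\sum_{n\ge N}\Lambda_n)^{1/2}$.

We now use the maximal coupling theorem (Goldstein, 1979; Thorisson, 2000, Chapter 4). It states that two random sequences in a Polish space can be coupled so that, for every $N$, the probability that they differ at some index $n\ge N$ equals the total variation distance between their tails from $N$ onward. Apply it to the two noisy sequences. Then draw the data and their noise from their conditional law given the first sequence, and the Brownian motions and their noise from their conditional law given the second.

Whenever the noisy vectors agree at $n$, the premise of (B.5) holds, because the noise is bounded by one. Outside the two events in (B.3), we then have $\Delta_n\le a_n$. A union bound gives the probability bound
$$C\Big(\sum_{n\ge N}\Lambda_n\Big)^{1/2}+C\sum_{n\ge N}\Lambda_n.$$
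This proves the proposition, which is trivial when the sum exceeds one. ∎

## Appendix C: Proof of Theorem 1

From here on, constants may depend on the model and on the rate.

*Part (a).* Apply Proposition 1 with $r=3$, $a_n=n$ and $A_n=\{\rho_n\le n\}$. Doubling $n$ divides $\rho_n/n$ by at least $\sqrt2$. Hence
$$\sum_{n\in\mathcal D}\Lambda_n=E\Big\{k^2\sum_{n\in\mathcal D}\frac{\rho_n}n1_{\{\rho_n\le n\}}\Big\}\le CEk^2.$$
There is therefore a coupling with $\Delta_n=o(n)$ almost surely.

Next we remove the truncation from the data. For any square integrable $w$, not necessarily symmetric,
$$E\max_{m\le n}|Q_m(\Pi w)|\le4\min\big\{n^2E|w|,\ n^{3/2}E\|w(X_1,\cdot)\|_{L^2(\mu)}\big\}. \tag{C.1}$$
The first bound is the triangle inequality. For the second, apply Doob's inequality to $\sum_{j\le m,\,j\ne i}\Pi w(X_i,X_j)$ conditionally on $X_i$. Then add over $i$ and use $E\|\Pi w(X_1,\cdot)\|\le2E\|w(X_1,\cdot)\|$.

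With $H=\{\kappa>\sqrt n\}$, write
$$k1_{\{\rho_n>n\}}=k1_H(x)+k1_{H^c}(x)1_H(x')+k1_{H^c}(x)1_{H^c}(x')1_{\{|k|>n\}}.$$
Use the second bound in (C.1) for the first term and for the transpose of the second. Use the first bound for the third term. This gives
$$\frac1nE\max_{m\le n}|Q_m(k)-Q_m(k^{[n]})|\le8\sqrt n\,E(\kappa;\kappa>\sqrt n)+4nE(|k|;|k|>n).$$
The sum of the right side over $\mathcal D$ is at most $CEk^2$. It follows that $Q_n(k)/n-W_n^\circ\to0$ almost surely along all integers.

Since $E(W_n^\circ)^2\le2Ek^2$, we also have $W_n^\circ/n\to0$ almost surely. Thus $nU_n-W_n^\circ\to0$. Finally, by dominated convergence,
$$E(W_n-W_n^\circ)^2\le2E(k^2;\rho_{\bar n}>\bar n)\to0.$$

*Part (b).* Markov's inequality gives $P(\rho_n>n)\le C/n$. Therefore
$$\|k-k^{[n]}\|_2^2\le E(k^2;|k|>n^{1/4})+Cn^{-1/2}=o\{(\log\log n)^{-2}\}.$$
For $n=2^\nu$ with $\nu\ge3$, use (A.2) with $q=2\log\nu$. Outside an event of probability $e^{-q}=\nu^{-2}$,
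$$\max_{m\le n}|\Gamma_m(k-k^{[n]})|\le\sqrt2\,e\,q\,n\|k-k^{[n]}\|_2=o(n).$$
The Borel–Cantelli lemma gives $W_n-W_n^\circ\to0$ almost surely.

*Part (c).* Let $G$ be a fair sign, $f(g,g')=gg'$ and $h(y,y')=yy'$. Write $\ell=\log\log n$. Choose $Y$ symmetric, with variance one, such that $E(Y^2;|Y|>\sqrt n)\ge\ell^{-1/2}$ for large $n$. This is possible because the tail of a finite second moment can decay arbitrarily slowly.

Here $\rho_n\le n$ means that $|y|,|y'|\le\sqrt n$. For large $n\in\mathcal D$ and $n/2<m\le n$, it follows that
$$W_m^\circ\le(1-\ell^{-1/2})B^{(n)}(m)^2/m$$
for a standard Brownian motion $B^{(n)}$. Splitting $[1/2,1]$ into $\lceil t\rceil$ equal intervals and using the reflection principle gives
$$P\Big\{\sup_{1/2\le u\le1}B(u)^2/u>t\Big\}\le Cte^{-t/2},\qquad t\ge1.$$
With $t=2\ell+\sqrt\ell-1$, we obtain
$$P\Big(\max_{n/2<m\le n}W_m^\circ>2\ell-\sqrt\ell\Big)\le C\ell e^{-\ell-\sqrt\ell/2},$$
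which is summable over $\mathcal D$.

By part (a), almost surely $nU_n\le2\ell-\sqrt\ell+1$ for all large $n$. This is a property of the data alone, so it holds in every coupling. On the other hand, $W_n=B(n)^2/n-1$. By the integral test of Feller (1943), a standard Gaussian random walk exceeds $\sqrt{2n\log\log n}$ infinitely often, almost surely. Hence $W_n\ge2\ell-1$ infinitely often. ∎

## Appendix D: Proof of Theorem 2

After changing finitely many terms, we may assume that (2) holds for all $n$. Put $a_n=n\varepsilon_n$ and $t_n=\sqrt n\,\varepsilon_n$. In this appendix, sums over $n$ run over $\mathcal D$. By monotonicity, (3) converges if and only if
$$\sum_n\{nP(\kappa>t_n)+n^2P(|k|>a_n)\}<\infty. \tag{D.1}$$
Both $t_n$ and $a_n$ grow at least geometrically along $\mathcal D$. Multiplying either by a constant therefore does not affect convergence.

Choose $r$ with $r(1/2-\gamma_2)>1$. Let $(w,c_n)$ be either $(1,t_n)$ or $(2,a_n)$. Along $\mathcal D$, the ratio $n^w/c_n^2=\varepsilon_n^{-2}$ increases at least geometrically, $n^w/c_n^r$ decreases at least geometrically, and $c_{2n}\le2c_n$. Splitting the sum at the last $n$ with $c_n<z$ gives
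$$\sum_nn^w\psi(z/c_n)\le C+C\sum_nn^w1_{\{z>c_n\}},\qquad z\ge0. \tag{D.2}$$
Also, $a_n\ge cn^{1-\gamma_2}$ with $\gamma_2<1/2$. By (A.2) and the Borel–Cantelli lemma, along all integers,
$$W_n=o(a_n),\qquad\Gamma_n(k)-\Gamma_{n-1}(k)=o(a_n)\quad\text{almost surely}. \tag{D.3}$$

*Part (a).* Since $\gamma_2<1/4$, we can take $r<4$. With $A_n=\mathcal X^2$, the bounds (B.1), (D.1) and (D.2) give $\sum_n\Lambda_n<\infty$. Proposition 1 supplies a coupling with $Q_n(k)-\Gamma_n(k)=o(a_n)$ almost surely. The conclusion follows from (D.3) and the identity
$$(n-1)(nU_n-W_n)=Q_n(k)-\Gamma_n(k)+W_n. \tag{D.4}$$

*Part (b).* Suppose that, in some coupling, $nU_n-W_n=O(\varepsilon_n)$ with positive probability. We prove (D.1).

*Step 1: symmetrization.* By (D.3) and (D.4), the increments $u_i=\sum_{j<i}k(X_j,X_i)$ are $O(a_i)$ with positive probability. Multiply $\varepsilon_n$ by a large constant. Then, with positive probability, only finitely many of the events
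$$\mathcal E_n=\Big\{\max_{3n<i\le4n}|u_i|>a_n/2\Big\},\qquad n\in\mathcal D,$$
occur. Below, $j$ ranges over $(2n,3n]$ and $i$ over $(3n,4n]$. Let $(X_j')$ be an independent copy of the data, and put
$$S_n(x)=\sum_j\{k(X_j,x)-k(X_j',x)\},\qquad p_n=P\Big\{\max_i|S_n(X_i)|>a_n\Big\}.$$
The variable $S_n(X_i)$ is the change in $u_i$ when the block $(X_j)$ is replaced by $(X_j')$. Hence $p_n\le2P(\mathcal E_n\mid X_1,\dots,X_{2n})$ almost surely. By Lévy's conditional Borel–Cantelli lemma, $\sum_np_n=\infty$ would force infinitely many $\mathcal E_n$ to occur almost surely. Therefore $\sum_np_n<\infty$.

*Step 2: exceptional subjects.* Write $\zeta_x=k(X_1,x)-k(X_1',x)$, and define
$$\mathcal R_n=\{x:\ nE\min(\zeta_x^2,a_n^2)>2a_n^2\}.$$
Fix $x\in\mathcal R_n$ and clip each summand of $S_n(x)$ to $[-a_n,a_n]$. The clipped sum has variance $v>2a_n^2$ and fourth moment at most $4v^2$. By the Paley–Zygmund inequality, it exceeds $a_n$ in absolute value with probability at least $1/16$.

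By the contraction principle, clipping independent symmetric summands increases a tail probability by at most a factor of two (Ledoux and Talagrand, 1991, Theorem 4.4). Thus $P\{|S_n(x)|>a_n\}\ge1/32$. Conditioning on the $X_i$ gives $32p_n\ge1-\{1-\mu(\mathcal R_n)\}^n$, and so
$$\sum_nn\mu(\mathcal R_n)<\infty. \tag{D.5}$$

Let $m(x)$ be the smallest median of $k(X_1,x)$, so that $m^2\le2\kappa^2$. Put $\bar k(x,x')=k(x,x')-m(x)-m(x')$. The symmetrization inequality
$$P\{|k(X_1,x)-m(x)|>t\}\le2P(|\zeta_x|>t)$$
shows that, for $x\notin\mathcal R_n$,
$$E\min\{\bar k^2(X_1,x),a_n^2\}\le8a_n^2/n+2Em^2\le Ca_n^2/n. \tag{D.6}$$

*Step 3: exceptional pairs.* Let
$$\mathcal H_n=\{(x,x'):\ x,x'\notin\mathcal R_n,\ |\bar k(x,x')|>2a_n\},\qquad \nu_n=n^2(\mu\otimes\mu)(\mathcal H_n).$$
By (D.6), every section of $\mathcal H_n$ has measure at most $C/n$. The number of pairs $(X_j,X_i)$ in $\mathcal H_n$ therefore has mean $\nu_n$ and second moment at most $\nu_n^2+C\nu_n$. It is positive with probability at least $\nu_n/(\nu_n+C)$. Consequently,
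$$
\begin{aligned}
\frac{\nu_n}{\nu_n+C}&\le P\Big\{\max_{i,j}|k(X_j,X_i)-m(X_i)|>a_n\Big\}+nP(|m|>a_n)\\
&\le2P\Big\{\max_{i,j}|k(X_j,X_i)-k(X_j',X_i)|>a_n\Big\}+Ct_n^{-2}\\
&\le4p_n+Ct_n^{-2}.
\end{aligned}
$$
The second line uses the definition of a median, conditionally on the original data. The third uses Lévy's inequality $P(\max_j\|V_j\|>t)\le2P(\|\sum_jV_j\|>t)$ for independent symmetric vectors (Ledoux and Talagrand, 1991, Proposition 2.3). It is applied in the maximum norm, conditionally on the $X_i$. We conclude that $\sum_n\nu_n<\infty$.

*Step 4: the condition on $k$.* Let $N(x)$ be the smallest $n\in\mathcal D$ such that $x\notin\mathcal R_{n'}$ for every $n'\in\mathcal D$ with $n'\ge n$. By (D.5), $EN(X_1)<\infty$. Applying (D.6) at $N=N(x)$ gives
$$\sum_{n<N}n^2P\{|\bar k(X_1,x)|>a_n\}\le\frac{Ca_N^2}N\sum_{n<N}\frac{n^2}{a_n^2}\le CN.$$
Since $x\in\mathcal R_n$ implies $n<N(x)$, and $\bar k$ is symmetric,
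$$\sum_nn^2P(|\bar k|>2a_n)\le\sum_n\nu_n+CEN(X_1)<\infty.$$

The function $\Psi(z)=\sum_nn^2(z/a_n-1)_+$ is convex and nondecreasing. By (D.2), $E\Psi(|\bar k|/2)<\infty$. Now $k=\Pi\bar k$ is a signed sum of four conditional expectations of $\bar k$. Jensen's inequality gives $E\Psi(|k|/8)<\infty$, and hence $\sum_nn^2P(|k|>16a_n)<\infty$.

*Step 5: the condition on $\kappa$.* For almost every $x\notin\mathcal R_n$,
$$\kappa(x)^2=\tfrac12E\zeta_x^2\le t_n^2+4E\{k^2(X_1,x);\ |k(X_1,x)|>a_n/2\}.$$
By Markov's inequality,
$$nP(\kappa^2>2t_n^2)\le n\mu(\mathcal R_n)+n^2E\psi(2k/a_n).$$
The right side is summable by (D.5), (D.2) and Step 4. Together with Step 4, this proves (D.1). ∎

## Appendix E: Matrix Similarity

Double centering is unchanged when $f$ and $h$ are replaced by $\tilde f$ and $\tilde h$. Put $f_{ij}=\tilde f(G_i,G_j)$, $\bar f_i=n^{-1}\sum_jf_{ij}$ and $\bar f=n^{-1}\sum_i\bar f_i$, and use the same notation for $h$. Expansion gives
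$$
\begin{aligned}
n(n-1)(\hat U_n-U_n)={}&-2n\sum_i\bar f_i\bar h_i+n^2\bar f\bar h\\
&+\sum_i\{f_{ii}h_{ii}-(f_{ii}-2\bar f_i+\bar f)(h_{ii}-2\bar h_i+\bar h)\}.
\end{aligned}\tag{E.1}
$$

Suppose a square integrable function of $q$ subjects has mean zero in each argument when the others are fixed. Its sum over distinct indices up to $n$ is a martingale with variance $O(n^q)$. By Doob's inequality along $\mathcal D$, the sum is $o(n^{q/2+\epsilon})$ almost surely for every $\epsilon>0$.

Because $G\perp Y$, this applies to $f_{ij}h_{il}$ with $q=3$. It applies with $q=2$ to $f_{ij}h_{ij}$, $f_{ii}h_{ij}$, $f_{ij}h_{ii}$, $f_{ij}$ and $h_{ij}$. The sums of $f_{ii}$, $h_{ii}$ and $f_{ii}h_{ii}$ are $O(n)$ by the strong law. Hence, almost surely,
$$n\sum_i\bar f_i\bar h_i=o(n^{1/2+\epsilon}),\qquad|\bar f|+|\bar h|=o(n^{-1+\epsilon}),\qquad\Big|\sum_if_{ii}\bar h_i\Big|+\Big|\sum_i\bar f_ih_{ii}\Big|=o(n^\epsilon).$$
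For $0<\epsilon<1/2$, the right side of (E.1) is therefore $o(n^{1/2+\epsilon})$. Dividing by $n-1$ gives $n(\hat U_n-U_n)=o(n^{-1/2+\epsilon})$ almost surely. ∎
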